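# A Sharp Threshold for Linear Regression from Unaligned Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequence learning, labels often arrive in the correct order but without the positions they refer to. We study the basic Gaussian instance of this problem. There are $n$ covariates in dimension $d$, and each response has correlation $\rho$ with an unknown linear predictor. Every response is deleted with probability $\delta$, and the positions of the deletions are not reported. For fixed $\delta\in(0,1)$ and weak signal, $\rho\to0$, we show that the minimax squared error for the regression direction is asymptotically $\min\{1,n_*/n\}$, where
$$n_*=\frac{3\,\delta\, d}{(1-\delta)^3\rho^4}.$$
Below $n_*$, no estimator is correlated with the truth. Above $n_*$, a polynomial-time algorithm comes arbitrarily close to the optimal error. The constant $3$ comes from the Lyapunov exponents of the stochastic heat equation.

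## 1 Introduction

A transcript lists the sounds in a recording without saying when they occur. A sensor log with dropped packets lists measurements without saying which are missing. To fit a predictor to such data, one has to infer a monotone alignment between inputs and labels. A good predictor helps to find the alignment and vice versa, but initially neither is available. We ask how many samples are needed to get started, what accuracy is then possible, and whether an efficient method attains it.

*Related Work.* Regression with unknown correspondence was studied by Unnikrishnan et al. (2018), Pananjady et al. (2018) and Hsu et al. (2017). If the order of scalar responses is lost completely, nontrivial estimation in high dimension requires vanishing noise (Gong et al., 2026), and there is evidence of computational hardness (Li, 2025).

The closest work is that of Haghighatshoar and Caire (2018), who introduced the order-preserving problem as *unlabeled ordered sampling*. They prove stable recovery by exhaustive least squares when few responses are deleted and the signal is strong, and they propose alternating minimization as a tractable substitute. We know of no published result that locates the recovery threshold, determines the optimal error, or attains either in polynomial time.

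Exact errors are known for generalized linear models (Barbier et al., 2019), but that theory requires the channel to act on each response separately. Summing over alignments by dynamic programming is the basis of connectionist temporal classification (Graves et al., 2006). The link between alignment and directed polymers goes back to Hwa and Lässig (1996); Kim and Lamacraft (2025) study a planted polymer by methods from physics.

*Contributions.* We determine the threshold and the optimal error in the weak-signal regime, including constants, for every deletion rate. We also show that there is no gap between the statistical and the polynomial-time limit. The algorithm starts from a vanishing correlation and amplifies it over $O(\log d)$ rounds on the same data.

The proofs rest on a theorem of Das and Tsai (2021) and adapt the following techniques:

- weak-disorder limits of polymers (Alberts et al., 2014a; Caravenna et al., 2017);
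- coarse-graining of fractional moments (Lacoin, 2010; Nakashima, 2019);
- Gaussian conditioning with orthogonalized iterates (Bolthausen, 2014; Montanari and Wu, 2022);
- pathwise identities between likelihood and estimation error (Venkat and Weissman, 2012);
- randomized smoothing (Cohen et al., 2019);
- the Hamilton–Jacobi approach to inference (Mourrat, 2021).

*Outline.* §2 describes the model and the algorithm, §3 states the results, and §4 concludes. All proofs are in the appendix.

*Notation.* We write $\varphi_v$ for the $N(0,v)$ density, and $\mathsf P_V$, $\mathsf P_V^\perp$ for the projections on a subspace and its complement. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\Rightarrow$ denotes convergence in law. Constants $c,C>0$ may depend on $\delta$ and change from line to line; subscripts indicate further dependence. Running times count operations on real numbers.

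## 2 Problem statement and proposed approach

### 2.1 Setup

Let $u\in\mathbb R^d$ be an unknown unit vector and
$$Y_j=\rho\langle x_j,u\rangle+\sqrt{1-\rho^2}\,\epsilon_j,\qquad 1\le j\le n,$$
with independent $x_j\sim N(0,I_d)$ and $\epsilon_j\sim N(0,1)$. Each $Y_j$ is retained independently with probability $p=1-\delta$. We observe the matrix $X$ with rows $x_j$ and the ordered list $y$ of retained responses.

Let $N(j)$ count the retained responses among the first $j$. This is a random walk with Bernoulli($p$) steps. If $\mathrm{ret}(N)$ is the set of its up-steps, then $y_{N(j)}=Y_j$ for $j\in\mathrm{ret}(N)$.

*Assumptions.*

- The deletion rate $\delta\in(0,1)$ is fixed and known.
- We have $d\to\infty$, $\rho\to0$ and $n/n_*\to\alpha\in(0,\infty)$, where $n_*=3\delta d/(p^3\rho^4)$.
- For the algorithm only, $\log n=d^{o(1)}$.

### 2.2 Approach

The algorithm alternates between regression and soft alignment. It first pads $y$ to length $n$ with independent standard normals.

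*Soft alignment.* Suppose that $s\in\mathbb R^n$ is a vector of fitted values. For $t\in[0,1]$ and $z\in\mathbb R^n$, put
$$\Lambda^r_t(z)=\mathbf E_N\prod_{j\in \mathrm{ret}(N)}\frac{\varphi_{1-rt}(y_{N(j)}-\sqrt r\,z_j)}{\varphi_1(y_{N(j)})},\tag{1}$$
where $\mathbf E_N$ averages over an independent copy of the walk. Let $\Lambda_t$ be the average of $\Lambda_t^r$ over $r\in\mathcal R=n^{-4}\mathbb Z\cap(0,1/2]$.

The procedure $\mathrm{Align}(s)$ draws a Brownian bridge $S$ from $S(0)=0$ to $S(1)=s$ and returns $G/\|G\|$, where
$$G=\int_{1-2\kappa}^{1-\kappa}\nabla\log\Lambda_t(S(t))\,dt .$$
Here $\kappa$ is a small constant. The integral is evaluated as a Riemann sum with polynomially fine mesh, and the gradient by the forward–backward recursion over the states $(j,N(j))$. Within this procedure, $n$ denotes the length of the input.

*Window sums.* A cruder alignment is used at the start and the end. Given a set of rows $\mathcal J$, centers $i_j$ and a half-width $b$, the *window vector* has entries $g_j=\sum_{i:|i-i_j|\le b}y_i$ on $\mathcal J$ and zeros elsewhere.

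**Algorithm 1** (constants $\varepsilon,\kappa,\iota,C_0$). Steps 1 and 2 use only the first $n_1=\lfloor(1-\varepsilon)n\rfloor$ rows of $X$. "Branch" means that all options are tried.

1. *Start.* Take $B_0=\lceil C_0\log n\rceil$ consecutive intervals of $\ell_0=\lfloor n_1/B_0\rfloor$ rows. Branch over integer sequences with $c_1=0$ and $\sum_k|c_{k+1}-c_k|\le2B_0$. Let $h_1$ be the normalized window vector with half-width $2\sqrt{\ell_0}$ and centers $pj+c_k\sqrt{\ell_0}$ on the $k$-th interval.

2. *Iterate.* Write $V_t=\mathrm{span}(v_1,\dots,v_t)$ and $H_t=\mathrm{span}(h_1,\dots,h_t)$. For $t=1,\dots,\lceil4\varepsilon^{-1}\log d\rceil$:

   (a) Let $v_t$ be the normalization of $\mathsf P^\perp_{V_{t-1}}X^\top h_t$.

   (b) Branch over a guess $\hat\beta_t$ for $\langle u,v_t\rangle$. The options are $\hat\beta_1\in n^{-1}\mathbb Z\cap(0,1]$ and, for $t>1$, $\hat\beta_t\in\iota\|\hat\beta_{\le t-1}\|\mathbb Z$ with $\|\hat\beta_{\le t}\|\le2$. Record the candidate $v=\sum_{k\le t}\hat\beta_kv_k/\|\hat\beta_{\le t}\|$. End the branch if $\|\hat\beta_{\le t}\|\ge1$.

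   (c) With $\hat R_k=(1-\|\hat\beta_{\le k}\|^2)^{1/2}$ and $\hat\mu_k=\sqrt d\,\hat\beta_k/(\hat R_{k-1}\hat R_k)$, set
$$s'=\mathsf P^\perp_{H_t}Xv+\sum_{k\le t}h_k\Big(\langle h_k,X\mathsf P_{V_{k-1}}v\rangle+\hat\mu_k\sum_{l=k}^t\hat\beta_l\langle v_l,v\rangle\Big).$$

   (d) Let $h_{t+1}$ be the normalization of $\mathsf P_{H_t}^\perp\mathrm{Align}(s')$.

3. *Select.* Let $g^\circ$ be the window vector on the rows $j>n_1$ with centers $pj$ and half-width $\sqrt{n\log n}$. Return the candidate $\hat u$ that maximizes $\sum_{j>n_1}g_j^\circ\langle x_j,v\rangle$.

If a projection in (a) or (d) vanishes, any unit vector in the relevant complement is used. Step (c) removes the bias in the fitted values $Xv$ that comes from reusing $X$.

## 3 Main results

**Theorem 1.** *Let $\alpha>1$ and $\varepsilon_0>0$. For suitable constants, Algorithm 1 runs in time polynomial in $n$ and satisfies*
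$$\langle\hat u,u\rangle\ge\sqrt{1-1/\alpha}-\varepsilon_0$$
*with probability $1-o(1)$, uniformly in $u$.*

**Theorem 2.** *Let $\alpha>0$ and let $u$ be uniform on the sphere. Every estimator $\hat u(X,y)$ of unit norm satisfies*
$$\limsup\mathbf E\langle\hat u,u\rangle^2\le(1-1/\alpha)_+ .$$

We note several consequences.

i) The minimax risk over all $\mathbb R^d$-valued estimators satisfies
$$\inf_{\tilde u}\sup_u\mathbf E\|\tilde u-u\|^2\to\min\{1,1/\alpha\}.$$
For the upper bound, use $\sqrt{1-1/\alpha}\,\hat u$, or $0$ if $\alpha\le1$. For the lower bound, let $\bar u$ be the posterior mean. The Bayes risk is $1-\mathbf E\|\bar u\|^2$, and $\mathbf E\|\bar u\|^2\le\mathbf E\langle\bar u/\|\bar u\|,u\rangle^2$.

ii) With known positions, the large-sample error is $d/(pn\rho^2)$. Losing the positions therefore has the effect of keeping only a fraction $p^2\rho^2/(3\delta)$ of the labeled pairs. It also creates a phase transition at $n_*$.

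iii) The theorems allow $\rho$ to vanish arbitrarily slowly. By a diagonal argument, they hold up to any prescribed error for all sufficiently small *fixed* $\rho$, in which case $n$ is proportional to $d$.

### The Likelihood of an Unaligned Pair

The constant in $n_*$ comes from a scalar problem. Under $\mathbf P_r$, we observe the padded list $y$ and $s=\sqrt r\,Y+\sqrt{1-r}\,\xi$, with $\xi\sim N(0,I_n)$ independent. Under $\mathbf Q$, all entries of $s$ and $y$ are independent standard normals. The likelihood ratio is
$$L_n(r)=\mathbf E_N\prod_{j\in\mathrm{ret}(N)}k_r(s_j,y_{N(j)}),\qquad k_r(s,y)=\frac{\varphi_{1-r}(y-\sqrt r s)}{\varphi_1(y)}.\tag{2}$$
The natural units for the row index and for the fluctuations of $N$, and the rescaled sample size, are
$$\tau=\frac{\delta}{p^3r^2},\qquad w=\sqrt{p\delta\tau}=\frac{\delta}{pr},\qquad K=\frac n\tau .$$

**Proposition 1.** *For every $\eta>0$ there are $c,r_0,K_0>0$ such that, for $r\le r_0$ and $K\ge K_0$,*
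$$\mathbf P_r\big(|\log L_n(r)-K/12|>\eta K\big)\le2e^{-cK}.$$

### Accuracy of Soft Alignment

The next result turns Proposition 1 into a guarantee for $\mathrm{Align}$. It tolerates inputs that depend on the data, which is what allows us to reuse the sample.

**Proposition 2.** *For every $\eta>0$ there are $\kappa,r_0,c_0,C_1>0$ such that the following holds for large $n$ and $1\le t\le n$. Let $\xi_1,\dots,\xi_t\sim N(0,I_n)$ be independent of each other and of $(Y,N,y)$. For a unit vector $\vartheta\in\mathbb R^t$, put $s=\sqrt r\,Y+\sqrt{1-r}\sum_k\vartheta_k\xi_k$.*

*With probability at least $1-n^{-2}$, simultaneously for all $\vartheta$, all $r\le r_0$ with $K\ge C_1t\log n$, and all $s'$ with $\|s'-s\|\le c_0\sqrt K$, the inequality*
$$\langle\mathrm{Align}(s'),\,Y-\sqrt r\,s\rangle\ge(1-\eta)\sqrt{K/(3r)}$$
*holds with probability at least $1-n^{-2}$ over the internal randomness of $\mathrm{Align}$.*

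As a result, one round of Algorithm 1 takes a squared correlation $A$ to a value $A'$ with $A'/(1-A')$ at least about $\alpha A$. Small correlations grow under this recursion exactly when $\alpha>1$, and its positive fixed point is $1-1/\alpha$.

## 4 Conclusion

We have found the exact threshold and error for weak-signal regression through a deletion channel, and shown that both are attainable in polynomial time.

The analysis uses Gaussian covariates and independent deletions, and it does not give the exact constant at a fixed large correlation. Because of the branching, the exponent of the running time is large and depends on $\delta$, $\alpha$ and the target accuracy. It remains open whether gradient descent on the marginal likelihood reaches the same threshold.

## Appendix A. Proof of Theorem 1

Put $\alpha_1=n_1/n_*$ and $A_*=1-1/\alpha_1-\varepsilon$, with $\varepsilon$ so small that $A_*$ is bounded away from zero. The remaining constants are chosen in this order: $\eta$ small, then $\kappa,c_0,C_1$ from Proposition 2, then $\iota$ small, then $C_0$ large. Write
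$$\beta_k=\langle u,v_k\rangle,\qquad A_k=\|\beta_{\le k}\|^2,\qquad R_k=\sqrt{1-A_k}.$$

We follow one branch. It uses $c_k=\lfloor(N(j_k)-pj_k)/\sqrt{\ell_0}\rfloor$ with $j_k=(k-1)\ell_0$, and it takes each $\hat\beta_k$ to be a grid point nearest to $\beta_k$. If the branch ends, we continue it with arbitrary orthonormal vectors, so that everything below is defined. There are $O_\varepsilon(\log n)$ rounds, so events of probability $O(n^{-2})$ per round can be discarded. In (I)–(IV), $X$ and $Y$ have $n_1$ rows.

**(I) Gaussian representation.** Embed $\mathbb R^d$ in $\mathbb R^{d+1}$ and set $X'=[X,\epsilon]$ and $u'=(\rho u,\sqrt{1-\rho^2})$. Then $X'$ is a standard Gaussian matrix and $Y=X'u'$. Let $U_k=\mathrm{span}(u',v_1,\dots,v_k)$, with Gram–Schmidt basis $a_0=u',a_1,\dots,a_k$.

Reveal $(Y,N,y)$ and then $X'^\top h_1,X'a_1,X'^\top h_2,X'a_2,\dots$ in turn. Each query vector is determined by the past and by independent randomness. By induction and rotation invariance, $X'$ restricted on both sides to the complements of the queried subspaces remains standard Gaussian given the past. Thus, conditionally on the past,
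$$z_k:=\mathsf P^\perp_{U_{k-1}}X'^\top h_k\sim N(0,\mathsf P^\perp_{U_{k-1}}),\qquad \mathsf P^\perp_{H_k}X'a_k\sim N(0,\mathsf P^\perp_{H_k}).$$

With auxiliary independent standard normals $\Gamma_{lk}$, $l\le k$, define
$$\xi_k=\mathsf P^\perp_{H_k}X'a_k+\sum_{l\le k}\Gamma_{lk}h_l .$$
These vectors are i.i.d. standard Gaussian and independent of $(Y,N,y)$. Define a linear map on $U_t$ by $\Xi a_0=Y$ and $\Xi a_k=\xi_k$. We may assume that $\|\Xi\|\le2\sqrt n$ and $\sum_{l\le k\le t}\Gamma_{lk}^2\le C_\varepsilon t\log n$. Put
$$u'_k=u'-\rho\,\mathsf P_{V_k}u,\qquad \mu_k=\rho\,\langle h_k,X'u'_{k-1}\rangle/\|u'_{k-1}\|^2 .$$
The space $U_{k-1}$ is the orthogonal sum of $V_{k-1}$ and $\mathbb Ru'_{k-1}$. Hence, for $a\in U_t$ and $k\le t+1$,
$$\begin{aligned}\mathsf P^\perp_{H_t}\Xi a&=\mathsf P^\perp_{H_t}X'a,\\ \langle h_k,\Xi a\rangle&=\langle h_k,X\mathsf P_{V_{k-1}}a\rangle+\frac{\mu_k}{\rho}\langle u'_{k-1},a\rangle+\sum_{l=k}^t\Gamma_{kl}\langle a_l,a\rangle .\end{aligned}\tag{3}$$

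**(II) The regression step.** The vector normalized in step 2(a) equals $\mu_k\mathsf P^\perp_{V_{k-1}}u$ plus the first $d$ coordinates of $z_k$. Its component along $\mathsf P^\perp_{V_{k-1}}u$ is $\mu_kR_{k-1}+O(\sqrt{\log n})$. The remainder has norm $(1+o(1))\sqrt d$. The ratio of these two numbers is the cotangent of the angle between $v_k$ and $\mathsf P^\perp_{V_{k-1}}u$, which is $\beta_k/R_k$. As long as $R_{k-1}^2\ge\varepsilon$, we get
$$\mu_k=(1+o(1))\frac{\sqrt d\,\beta_k}{R_{k-1}R_k}+O_\varepsilon(\sqrt{\log n}),\tag{4}$$
uniformly in $k$. Since $\beta_k^2/(R_{k-1}R_k)^2=R_k^{-2}-R_{k-1}^{-2}$, summation gives
$$\|\mu_{\le k}\|=(1+o(1))\sqrt{dA_k/(1-A_k)}+O_\varepsilon(\sqrt{k\log n}).\tag{5}$$

**(III) The start.** The increments of $(N(j)-pj)/\sqrt{\ell_0}$ over the $B_0$ intervals are independent and centered, with variance at most $1/4$. By Chebyshev's inequality, our sequence $(c_k)$ is admissible with probability $1-o(1)$.

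By Kolmogorov's inequality, on each interval $N(j)-pj$ stays within $\sqrt{\ell_0}$ of its initial value with probability at least $3/4$. With probability $1-o(1)$ this happens on at least half of the intervals. Each such interval has at least $p\ell_0-\sqrt{\ell_0}$ retained rows, and their windows contain their own responses. Lemma E.4 gives
$$\mu_1=\rho\langle h_1,Y\rangle\ge c\rho(nB_0)^{1/4}\ge c(dB_0)^{1/4}.$$
By (4), $\beta_1>0$ and $dA_1^2\ge cC_0\log n$.

**(IV) Growth.** Suppose that $A_{k+1}\ge(1+\varepsilon/2)A_k$ for all $k<t$. Then
$$dA_t^2\ge c\,\varepsilon\, C_0\,t\log n.\tag{6}$$
Inductively $\|\hat\beta_{\le k}\|\le2\sqrt{A_k}$, so rounding gives
$$\|\hat\beta_{\le t}-\beta_{\le t}\|^2\le n^{-2}+\iota^2\sum_{k<t}A_k\le\eta_1^2A_t,\qquad \eta_1:=2\iota/\sqrt\varepsilon .$$
The candidate $v$ of round $t$ therefore satisfies
$$\langle u,v\rangle\ge(1-\eta_1)\sqrt{A_t},\qquad\|\mathsf P_{V_t}u-\langle u,v\rangle v\|\le\eta_1\sqrt{A_t}.\tag{7}$$

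Assume now that $A_t<A_*$. The vector $s=\Xi v$ has the form required by Proposition 2, with
$$\sqrt r=\rho\langle u,v\rangle,\qquad K=3\alpha_1d\langle u,v\rangle^4\ge dA_t^2 .$$
We have $\langle u'_{k-1},v\rangle=\rho\sum_{l=k}^t\beta_l\langle v_l,v\rangle$. Comparing (3) with step 2(c), and restricting vectors to their first $t$ entries, gives
$$\|s'-s\|\le\|\hat\mu-\mu\|\|\hat\beta\|+\|\mu\|\|\hat\beta-\beta\|+C_\varepsilon\sqrt{t\log n}.$$
The map $\beta\mapsto(\beta_k/(R_{k-1}R_k))_k$ is $C_\varepsilon$-Lipschitz on $\{\|\beta\|^2\le1-\varepsilon/2\}$. By (4)–(6),
$$\|s'-s\|\le C_\varepsilon\big((\eta_1+o(1))\sqrt d\,A_t+\sqrt{t\log n}\big)\le c_0\sqrt K$$
for $\iota$ small and $C_0$ large. Also $K\ge C_1t\log n$ by (6). So Proposition 2 applies, and $g=\mathrm{Align}(s')$ satisfies
$$\rho\langle g,Y-\sqrt r\,s\rangle\ge(1-\eta)\sqrt{\alpha_1d}\,\langle u,v\rangle .$$

By (7), replacing $Y-\sqrt r\,s$ with $\Xi u'_t$ changes the left side by at most $2\rho^2\sqrt n\,\eta_1\sqrt{A_t}\le C\eta_1\sqrt{\alpha_1dA_t}$.

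On the other hand, $g\in H_{t+1}$. For $k\le t+1$ we have $\mathsf P_{V_{k-1}}u'_t=0$ and $\langle u'_{k-1},u'_t\rangle=\|u'_t\|^2\le1$. So (3) gives
$$\rho\langle g,\Xi u'_t\rangle\le\|\mu_{\le t+1}\|+C_\varepsilon\sqrt{t\log n}.$$
Combine these bounds with (5), and use $dA_t\ge\sqrt d\gg\log^2n$. For small $\eta$ and $\iota$,
$$\frac{A_{t+1}}{1-A_{t+1}}\ge(1-\varepsilon/4)\,\alpha_1A_t .$$
Since $1+\alpha_1A_t\le(1-\varepsilon)\alpha_1$, it follows that $A_{t+1}\ge(1+\varepsilon/2)A_t$. This completes the induction. Hence $A_t\ge A_*$ within the allotted rounds, and by (7) some candidate has $\langle u,v\rangle\ge(1-\eta_1)\sqrt{A_*}$.

**(V) Running time and selection.** Step 1 has $e^{O(B_0)}$ branches. A sequence of guesses is determined by $\hat\beta_1$ and integers $m_2,\dots,m_t$ with
$$\prod_k(1+\iota^2m_k^2)=\|\hat\beta_{\le t}\|^2/\hat\beta_1^2\le4n^2 .$$
Since $\sum_{m\in\mathbb Z}(1+\iota^2m^2)^{-1}\le1+\pi/\iota$, there are at most $4n^3(1+\pi/\iota)^t$ such sequences. The running time and the number of candidates are thus polynomial.

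Condition on all responses, on $N$, and on everything used in steps 1 and 2. The held-out rows are then independent with laws $N(\rho Y_ju,\,I_d-\rho^2uu^\top)$. With probability $1-o(1)$, every candidate has score
$$\rho\langle g^\circ,Y\rangle\langle u,v\rangle+O(\|g^\circ\|\sqrt{\log n}).$$
Kolmogorov's inequality and Lemma E.4 give $\rho\langle g^\circ,Y\rangle/\|g^\circ\|\ge c_\varepsilon(d/\log n)^{1/4}\gg\sqrt{\log n}$. The selected candidate is therefore within $o(1)$ of the best correlation. Taking $\varepsilon$ and $\iota$ small proves the theorem. ∎

## Appendix B. Proof of Theorem 2

**(I) A more informative experiment.** Fix $T\ge1$, and let $\ell=\lceil T\tau\rceil$ with $\tau$ evaluated at $r=\rho^2$. Reveal $N$ at all multiples of $\ell$. Given $u$, the data split into $(3\alpha+o(1))d/T$ i.i.d. blocks and at most one shorter block. We keep the shorter block throughout and let the number $B$ of full blocks vary. We also reveal $\Upsilon_\lambda=\lambda\sqrt d\,u+\mathsf B_\lambda$, where $\mathsf B$ is an independent Brownian motion in $\mathbb R^d$.

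A block has $M\sim\mathrm{Bin}(\ell,p)$ responses. Let $\mathbf Q$ give $M$ this law and make the covariates and responses independent. For $0<\|v\|\le1$, let $\mathcal L_v$ be the variable $W_\ell(0,M)$ of Appendix E, with $r=\rho^2\|v\|^2$ and $s=Xv/\|v\|$. For unit $v$, this is the likelihood ratio of the block.

The expansion (12) and Mehler's formula give
$$\mathbf E_{\mathbf Q}\mathcal L_v\mathcal L_{v'}=\Psi(\langle v,v'\rangle),\qquad\Psi(a)=\mathbf E(1-\rho^2a)^{-\nu},$$
with $\nu$ as in Lemma E.2. By that lemma, $|\Psi|$ and $|\Psi'|$ are at most $C_T$ on $[-1,1]$, also for the shorter block.

With $dv$ the uniform law on the sphere, define
$$F_B(\lambda)=\log\int e^{\sqrt d\langle v,\Upsilon_\lambda\rangle-\lambda d/2}\prod_{\text{blocks}}\mathcal L_v\;dv .$$
Let $\bar u_\lambda$ and $\Sigma_\lambda$ be the posterior mean and covariance. Itô's formula gives
$$dF_B=\tfrac d2\|\bar u_\lambda\|^2\,d\lambda+\sqrt d\,\langle\bar u_\lambda,d\tilde{\mathsf B}_\lambda\rangle,\tag{8}$$
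where $\tilde{\mathsf B}$ is the innovation Brownian motion. As $\bar u_\lambda$ is a martingale, $\mathbf EF_B/d$ is convex in $\lambda$ with slope in $[0,1/2]$.

Next, $F_{B+1}-F_B=\log\bar{\mathcal L}$, where $\bar{\mathcal L}$ is the posterior average of $\mathcal L_v$ for the new block. Given the earlier observations, this block has density $\bar{\mathcal L}$ with respect to $\mathbf Q$, and $\mathbf E_{\mathbf Q}\bar{\mathcal L}^2\le C_T$. Hence $\mathbf E(F_{B+1}-F_B)^2\le C_T$, and the same bound holds for adding the shorter block.

The law of $F_B$ given $u$ does not depend on $u$. The Efron–Stein inequality, with the Gaussian Poincaré inequality for $\Upsilon_\lambda$, yields
$$\mathrm{Var}\,F_B(\lambda)\le C_T(B+1)+\lambda d.\tag{9}$$

Let $f_d(\sigma,\lambda)=\mathbf EF_B(\lambda)/d$ at $\sigma=BT/(3d)$, interpolated linearly in $\sigma$. These functions are uniformly Lipschitz. Pass to a subsequence that attains the limsup in the theorem and along which $f_d\to f$ locally uniformly.

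Given $\Upsilon_\lambda$ alone, the posterior mean is parallel to $\Upsilon_\lambda$, and $\langle u,\Upsilon_\lambda\rangle/\|\Upsilon_\lambda\|\to\sqrt{\lambda/(1+\lambda)}$ in probability. Therefore
$$f(0,\lambda)=\tfrac12\big(\lambda-\log(1+\lambda)\big).$$

**(II) An equation for $f$.** Fix $\sigma$, put $B=\lfloor3\sigma d/T\rfloor$, and fix $\lambda>0$ at which $f(\sigma,\cdot)$ is differentiable, with derivative $a/2$. Convexity gives $\mathbf E\|\bar u_\lambda\|^2\to a$, so $a\ge\lambda/(1+\lambda)>0$. With the martingale property, it also gives
$$\lim_{h\downarrow0}\limsup_d\mathbf E\|\bar u_{\lambda+h}-\bar u_\lambda\|^2=0.\tag{10}$$
This has two consequences.

- The best affine estimator based on $\Upsilon_{\lambda+h}-\Upsilon_\lambda$ lowers the posterior risk by $\mathrm{tr}[\Sigma_\lambda^2(\Sigma_\lambda+I_d/(hd))^{-1}]\ge\mathrm{tr}\,\Sigma_\lambda^2/(1+1/(hd))$. By (10), $\mathbf E\,\mathrm{tr}\,\Sigma_\lambda^2\to0$.
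- By (8) and (9), the average of $\|\bar u\|^2$ over $[\lambda,\lambda+h]$ has vanishing variance for fixed $h$. By (10), $\|\bar u_\lambda\|^2\to a$ in probability.

Let $v,v'$ be independent posterior draws and $v^\circ=\sqrt a\,\bar u_\lambda/\|\bar u_\lambda\|$. The two facts imply that $\langle v,v'\rangle$ and $\langle v,v^\circ\rangle$ tend to $a$ in probability. Thus
$$\mathbf E\,\mathbf E_{\mathbf Q}(\bar{\mathcal L}-\mathcal L_{v^\circ})^2=\mathbf E\big[\Psi(\langle v,v'\rangle)-2\Psi(\langle v,v^\circ\rangle)+\Psi(a)\big]\to0 .$$
By Lemma E.3, $\bar{\mathcal L}\Rightarrow\mathcal W_{Ta^2}$ when the new block has law $\mathbf Q$. The second moments are bounded, so
$$\mathbf E(F_{B+1}-F_B)=\mathbf E\,\mathbf E_{\mathbf Q}[\bar{\mathcal L}\log\bar{\mathcal L}]\to\mathcal H(Ta^2),\qquad\mathcal H(t):=\mathbf E[\mathcal W_t\log\mathcal W_t].$$
By bounded convergence, $\partial_\sigma f=(3/T)\,\mathcal H(4T(\partial_\lambda f)^2)$ almost everywhere. Appendix E shows that $\mathcal H$ is locally bounded with $\mathcal H(t)/t\to1/12$. Hence
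$$|\partial_\sigma f-(\partial_\lambda f)^2|\le e_T\quad\text{a.e.},\qquad\text{where } e_T\to0\text{ as }T\to\infty .$$

**(III) Solving the equation.** Let
$$\Phi(\sigma,\lambda)=\max_{0\le A<1}\Big\{\frac{\sigma A^2}4+\frac{\lambda A}2+\frac{A+\log(1-A)}2\Big\}.$$
For $\lambda>0$, the unique maximizer $A(\sigma,\lambda)$ is the positive root of $A=(1-A)(\sigma A+\lambda)$. So $\Phi$ is convex in $\lambda$, with $\partial_\lambda\Phi=A/2$ and $\partial_\sigma\Phi=(\partial_\lambda\Phi)^2$. Moreover $\Phi(0,\cdot)=f(0,\cdot)$.

Put $D=|f-\Phi|$ and $b=\partial_\lambda f+\partial_\lambda\Phi$. Then $b\in[0,1]$ is nondecreasing in $\lambda$, and $\partial_\sigma D\le b\,\partial_\lambda D+e_T$ almost everywhere. Fix $\alpha'>\alpha$ and $R=\alpha'+2$. Integration by parts gives $\int_0^{R-\sigma}b\,\partial_\lambda D\,d\lambda\le D(\sigma,R-\sigma)$, so
$$\frac{d}{d\sigma}\int_0^{R-\sigma}D\,d\lambda\le Re_T .$$
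As $D$ is $1$-Lipschitz in $\lambda$, we conclude that $\sup_{\lambda\le2}D(\alpha',\lambda)\le e'_T$, with $e'_T\to0$.

For $0<h<1$, take a point $\lambda\in(0,h)$ at which $f(\alpha',\cdot)$ is differentiable. The experiment at $(\alpha',\lambda)$ contains the original data for large $d$. Therefore
$$\limsup\mathbf E\langle\hat u,u\rangle^2\le\lim\mathbf E\big(\|\bar u_\lambda\|^2+\|\Sigma_\lambda\|\big)\le\frac2h\big(f(\alpha',2h)-f(\alpha',h)\big)\le A(\alpha',2h)+\frac{4e'_T}h .$$
Let $T\to\infty$, then $h\downarrow0$ and $\alpha'\downarrow\alpha$. The right side tends to $(1-1/\alpha)_+$. ∎

## Appendix C. Proof of Proposition 1

Let $\gamma(q)=(q^3-q)/24$. We show that for $q\in(0,2)$ and $\eta'>0$, if $r$ is small and $K$ is large, then
$$\mathbf E_{\mathbf Q}L_n^q\le\exp\{K(\gamma(q)+\eta')\}.\tag{11}$$
This suffices. For $\eta\le1/2$ we have $\mathbf E_{\mathbf P_r}L_n^{\pm\eta}=\mathbf E_{\mathbf Q}L_n^{1\pm\eta}$ and $\gamma(1\pm\eta)\le\pm\eta/12+\eta^2/6$. Markov's inequality with $\eta'=\eta^2/6$ then bounds each tail by $e^{-2\eta^2K/3}$.

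Fix a large $T$ and put $\ell=\lceil T\tau\rceil$. Note that integrating out $s_j$ under $\mathbf Q$ removes the factor of row $j$ from (2).

**(I) The case $q\ge1$.** By Jensen's inequality we may increase $n$ to $B\ell$, with $B\le K/T+1$. Then $L_n$ is the average, over the values of $N$ at multiples of $\ell$, of a product of $B$ variables of the form $W_\ell(a,a')$. For fixed values, these variables involve disjoint entries of $s$ and $y$. Jensen's inequality gives
$$\mathbf E_{\mathbf Q}L_n^q\le\big(\mathbf E\,W_\ell(0,M)^q\big)^B,\qquad M\sim\mathrm{Bin}(\ell,p).$$
By Lemma E.3 the inner expectation tends to $\mathbf E\mathcal W_T^q$ as $r\to0$. Lemma E.1 now gives (11).

**(II) The case $q<1$.** Divide the rows into $B=\lfloor n/(\ell+\lceil\tau\rceil)\rfloor$ periods. Each consists of a buffer of $\lceil\tau\rceil$ rows followed by a block of $\ell$ rows. Integrate out all $s_j$ outside the blocks; by concavity this can only increase the $q$-th moment.

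The *itinerary* of a path is the sequence of cells $\lfloor(N(j)-pj)/w\rfloor$ at the $2B$ block endpoints. Call it regular if its total variation, starting from $0$, is at most $T^2B$. There are at most $(CT^2)^{2B}$ regular itineraries.

By Hoeffding's lemma, an increment $\Delta$ of $(N(j)-pj)/w$ over a block or buffer has $\mathbf Ee^{|\Delta|}\le e^{CT}$. So the irregular paths have total probability at most $e^{-T^2B/2}$. By Jensen's inequality, their joint contribution to $L_n$ has $q$-th moment at most $e^{-qT^2B/2}$.

Fix a regular itinerary that some path realizes. Every transition probability across a block or buffer is at most $C/w$. The contribution of the itinerary is therefore at most $C^B\prod_b\bar W_b$, where $\bar W_b$ is the average of $W_\ell(a,a')$ over the two cells at the ends of block $b$.

Call block $b$ good if the cell changes by at most $T^4$ across the block and across the preceding buffer. At most $B/T^2$ blocks are not good. We remove their factors by integrating out their $s_j$, again using concavity.

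For small $r$, the walk advances by more than $2w$ across the buffer of a good block, because $\tau/w\to\infty$. Since $N$ is nondecreasing, distinct good blocks involve disjoint entries of $y$. Their factors are thus independent. By Lemma E.3 and shear invariance, uniformly over good blocks,
$$\mathbf E\bar W_b^q\to\mathbf E\bar{\mathcal W}^q,\qquad\bar{\mathcal W}=\int_0^1\!\!\int_0^1\mathcal W_T(x,x')\,dx\,dx'.$$

It remains to bound this limit. Let $Z'=Z(-1,0;T+1,0)$, and let $\mathcal F$ be generated by the white noise on $[0,T]$. The semigroup property gives
$$U:=\mathbf E[Z'\mid\mathcal F]=\iint\varphi_1(x)Z(0,x;T,x')\varphi_1(x')\,dx\,dx'\ge c\,T^{-1/2}\,\bar{\mathcal W}.$$
Minkowski's inequality gives $\mathbf E[Z'^2\mid\mathcal F]\le(\mathbf E\mathcal W_1^2)^2U^2$. By Hölder's inequality,
$$\mathbf E[Z'^q\mid\mathcal F]\ge U^{2-q}/\mathbf E[Z'^2\mid\mathcal F]^{1-q}\ge c\,U^q .$$
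As $Z'$ has the law of $\varphi_{T+2}(0)\mathcal W_{T+2}$, we obtain $\mathbf E\bar{\mathcal W}^q\le C\,\mathbf E\mathcal W_{T+2}^q$.

Sum over itineraries using $(\sum a_i)^q\le\sum a_i^q$, and apply Lemma E.1. For small $r$,
$$\mathbf E_{\mathbf Q}L_n^q\le e^{-qT^2B/2}+\exp\{BT(\gamma(q)+o_T(1))\},$$
where $o_T(1)\to0$ as $T\to\infty$. Since $BT=K(1+O(1/T))+O(T)$, this proves (11). ∎

## Appendix D. Proof of Proposition 2

**(I) Exact input.** Fix $r\in\mathcal R$ with $r\le\kappa$ small, and fix $\vartheta$. Take $s'=s$ and put $e=Y-\sqrt r\,s$. In this part, $t$ denotes the time of the bridge. Each estimate holds outside an event of probability $Ce^{-c_\kappa K}$; note that $K\le n$.

The process $S$ is a standard Brownian motion, and $(S(t)/\sqrt t,\,y)$ has law $\mathbf P_{rt}$ with likelihood ratio $\Lambda^r_t(S(t))$. Moreover $\Lambda_t\ge n^{-4}\Lambda^r_t$ and $\mathbf E[\Lambda_t(S(t))/\Lambda_t^r(S(t))]=1$. For $C_1$ large, Proposition 1 and Markov's inequality therefore give
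$$|\log\Lambda_t(S(t))-Kt^2/12|\le\kappa^2K/2\qquad\text{at }t=1-2\kappa\text{ and }t=1-\kappa .$$
So the increment $\Delta$ of $\log\Lambda_t(S(t))$ between these times is at least $\kappa K/6-2\kappa^2K$.

Put $m_t=\nabla\log\Lambda_t(S(t))$ and $\Theta=\int\|m_t\|^2dt$, with all integrals over $[1-2\kappa,1-\kappa]$. By (1), $\Lambda$ solves the backward heat equation. Itô's formula gives
$$\Delta=\int\langle m_t,dS(t)\rangle-\Theta/2 .$$
Conditionally on $(Y,N,y)$, there is a Brownian motion $\mathsf B$ with
$$dS(t)=\sqrt r\,e_t\,dt+d\mathsf B_t,\qquad e_t=\frac{Y-\sqrt r\,S(t)}{1-rt}.$$
Gaussian concentration gives $\|e\|\le2\sqrt n$ and $\|S(1)-S(t)\|\le3\sqrt{\kappa n}$ throughout the interval. Thus $\|e_t-e\|\le10\sqrt{\kappa rn}$. The exponential supermartingale inequality gives $\int\langle m_t,d\mathsf B_t\rangle\le\kappa\Theta/2+\kappa^2K$, except with probability $e^{-\kappa^3K}$.

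Since $r\sqrt n=C\sqrt K$, these bounds combine to
$$\sqrt r\,\langle G,e\rangle\ge D-C\kappa\sqrt{K\Theta},\qquad D:=\frac{(1-18\kappa)\kappa K}{6}+\frac{(1-\kappa)\Theta}{2}.$$
The inequality of arithmetic and geometric means gives $D\ge(1-18\kappa)\sqrt{\kappa K\Theta/3}$. Hence $\sqrt r\langle G,e\rangle\ge(1-C\sqrt\kappa)D>0$. As $\|G\|\le\sqrt{\kappa\Theta}$,
$$\frac{\langle G,e\rangle}{\|G\|}\ge(1-C\sqrt\kappa)\sqrt{\frac K{3r}} .$$

We now account for the Riemann sum. The bound on $\langle G,e\rangle$ shows that $\|G\|\ge1/(2\sqrt n)$. The derivatives of $\nabla\log\Lambda_t(z)$ in $(t,z)$ are means and covariances, under the weights in (1) averaged over $\mathcal R$, of quantities bounded by a polynomial in $n,\|y\|,\|z\|$. By the Brownian modulus of continuity, a polynomially fine mesh approximates $G$ to within $n^{-3}$, except with probability $e^{-cn}$.

For small $\kappa$, the claimed inequality thus holds with $\eta/2$ in place of $\eta$, except with probability $e^{-c_\kappa K}$.

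**(II) Uniformity and perturbed input.** Let $\pi(r,\vartheta)$ be the failure probability in (I), conditional on $(Y,N,y,\xi_1,\dots,\xi_t)$. By Markov's inequality, $\pi\le e^{-c_\kappa K/2}$ except with probability $e^{-c_\kappa K/2}$.

Take a union bound over the relevant $r\in\mathcal R$ and an $n^{-4}$-net of vectors $\vartheta$. There are at most $n^4(3n^4)^t$ pairs. For $C_1$ large, with probability at least $1-n^{-2}$, the bound on $\pi$ holds for all pairs, and $\|Y\|,\|\xi_k\|\le2\sqrt n$ for all $k$. On this event, rounding $(r,\vartheta)$ to the net moves $s$ and $e$ by at most $1$ and changes $K/r$ by a factor $1+o(1)$. The remaining $\eta/2$ absorbs the changes in $e$ and $K/r$.

The output of $\mathrm{Align}(s')$ depends on $s'$ only through
$$S(1-\kappa)\sim N\big((1-\kappa)s',\,\kappa(1-\kappa)I_n\big).$$
By a Gaussian change of measure and the Cauchy–Schwarz inequality, the failure probability at $s'$ is at most
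$$\pi^{1/2}\exp\{(c_0\sqrt K+1)^2/(2\kappa)\}.$$
This is at most $n^{-2}$ for $c_0$ small and $C_1$ large. ∎

## Appendix E. Auxiliary Results

Let $Z(t_0,x;t_1,x')$ be the fundamental solution of the stochastic heat equation $\partial_tZ=\frac12\partial_x^2Z+\mathfrak nZ$, where $\mathfrak n$ is space-time white noise. Put
$$\mathcal W_t(x,x')=Z(0,x;t,x')/\varphi_t(x'-x),\qquad\mathcal W_t=\mathcal W_t(0,0).$$
We use the following standard facts (Alberts et al., 2014b).

- $Z$ is positive, has the semigroup property, and is independent over disjoint time intervals.
- $\mathcal W_t(x,x')$ equals $1$ plus the sum over $k\ge1$ of the $k$-fold time-ordered Wiener integrals of the $k$-point densities of the Brownian bridge from $(0,x)$ to $(t,x')$. Its second moment is locally bounded in $t$.
- The law of the field $\mathcal W_t(\cdot,\cdot)$ is invariant under shifts of either argument, since white noise is invariant under translations and shears.

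**Lemma E.1** (Das and Tsai, 2021). *For every $q>0$, $\ \lim_{t\to\infty}t^{-1}\log\mathbf E\,\mathcal W_t^q=(q^3-q)/24$.*

They state this in the equivalent form $t^{-1}\log\mathbf E[(e^{t/12}Z(0,0;2t,0))^q]\to q^3/12$. The functions $q\mapsto t^{-1}\log\mathbf E\mathcal W_t^q$ are convex, so their derivatives at $q=1$ converge. This gives $\mathcal H(t)/t\to1/12$. Also $0\le\mathcal H(t)\le\log\mathbf E\mathcal W_t^2$.

Let $W_\ell(a,a')$ be the expectation in (2) over $\ell$ rows, for a walk started at $a$ and conditioned to end at $a'$. Set it to $1$ if no such path exists. Here $y$ may be indexed by all integers.

Put $\omega_{ji}=k_r(s_j,y_i)-1$. Mehler's formula reads $\omega_{ji}=\sum_{k\ge1}r^{k/2}\mathsf H_k(s_j)\mathsf H_k(y_i)$, with orthonormal Hermite polynomials $\mathsf H_k$. Under $\mathbf Q$, $\omega_{ji}$ is centered in each argument and has variance $\chi=r/(1-r)$. Expanding the product gives
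$$W_\ell(a,a')=\sum_{k\ge0}\ \sum_{\substack{j_1<\dots<j_k\\ i_1<\dots<i_k}}c(\mathbf j,\mathbf i)\prod_{l=1}^k\omega_{j_li_l},\tag{12}$$
where $c(\mathbf j,\mathbf i)$ is the probability that the bridge steps up to $i_l$ at time $j_l$ for every $l$.

The products in (12) are orthogonal. Indeed, a nonzero inner product forces the same set of $j$'s and the same set of $i$'s, and monotonicity then forces the same pairs.

**Lemma E.2.** *Take two independent bridges from $0$ to $M$ of length $\ell=O(\tau)$. Let $\nu$ count the times at which both step up to the same value. For fixed $\lambda>0$, $\mathbf Ee^{\lambda r\nu}$ is bounded as $r\to0$, uniformly in $|M-p\ell|\le p\delta\ell/2$. It is also bounded if the common endpoint $M$ is drawn from $\mathrm{Bin}(\ell,p)$.*

*Proof.* By Stirling's formula, the first half of a bridge has bounded density with respect to a free Bernoulli($M/\ell$) walk. So does the reversed second half. By the Cauchy–Schwarz inequality, it suffices to bound $\mathbf E(1+b)^{\nu'}$, where $b=O(r)$ and $\nu'$ counts the meetings of two free walks up to time $\ell$.

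Such walks meet at time $j$ with probability at most $C/\sqrt j$. Expanding over sets of meeting times gives
$$\mathbf E(1+b)^{\nu'}\le\sum_k(Cb\sqrt\ell)^k/\Gamma(1+k/2),$$
which is bounded since $r\sqrt\ell=O(1)$. For binomial $M$, the remaining values have probability at most $2e^{-c\ell}$, and $\nu\le\ell$. ∎

**Lemma E.3.** *Let $r\to0$ and $\ell/\tau\to t\in(0,\infty)$. Let $(a,a')$ be random integers such that $(a/w,(a'-p\ell)/w)$ stays in a compact set and converges in law to $(x,x')$. Then, under $\mathbf Q$,*
$$\mathbf E_{a,a'}W_\ell(a,a')\Rightarrow\mathbf E_{x,x'}\mathcal W_t(x,x').$$
*Moreover, $W_\ell(0,M)\Rightarrow\mathcal W_t$ for an independent $M\sim\mathrm{Bin}(\ell,p)$, with bounded second moments.*

*Proof.* All approximations below are in $L^2(\mathbf Q)$ and uniform in the endpoints. If $W^{(k)}$ is the $k$-th term of (12), then $\sum_k2^k\mathbf E(W^{(k)})^2=\mathbf E(1+2\chi)^\nu$. This is bounded by Lemma E.2, so finitely many $k$ suffice.

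Let $\Delta_1,\dots,\Delta_{k+1}$ be the gaps in $0,j_1,\dots,j_k,\ell+1$. Bounds on binomial probabilities give
$$c(\mathbf j,\mathbf i)\le C_k\sqrt\ell\,\prod_l\Delta_l^{-1/2},\qquad\sum_{\mathbf i}c(\mathbf j,\mathbf i)\le1 .$$
Since $\chi\sqrt\ell=O(1)$, tuples with a gap below $\varepsilon\tau$ contribute $O_k(\sqrt\varepsilon)$ to the squared norm.

On the other tuples, $c=O_{k,\varepsilon}(w^{-k})$. The bridge has variance $O(w^2)$, and $\chi\ell/w=O(1)$. So those with some $|i_l-pj_l|>Rw$ contribute $O_{k,\varepsilon}(R^{-2})$.

On what remains, the local limit theorem shows that $(w/p)^kc(\mathbf j,\mathbf i)$ is uniformly within $o(1)$ of the Brownian bridge density at the points $(j_l/\tau,(i_l-pj_l)/w)$. Approximate this density by a step function on products of rectangles whose time intervals are separated. Since $w/\tau\to0$, every tuple in such a product is increasing in both indices. Thus $W^{(k)}$ is approximated by a multilinear polynomial in finitely many sums
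$$\mathfrak n_r(D)=\frac pw\sum_{(j/\tau,\,(i-pj)/w)\in D}\omega_{ji},$$
where $D$ ranges over rectangles. The same polynomial in the masses $\mathfrak n(D)$ approximates the $k$-th Wiener integral.

It remains to show that the $\mathfrak n_r(D)$ converge jointly to the $\mathfrak n(D)$. Their covariances converge because $(p/w)^2r\tau w=1$. Replacing $\omega_{ji}$ by $\sqrt r\,s_jy_i$ changes them by $O(\sqrt r)$ in $L^2$.

A linear combination then has the form $s^\top Ay$, where $A$ has entries $O((\tau w)^{-1/2})$ and $O(w)$ nonzero entries per row and column. So $\|A\|=O(\sqrt{w/\tau})\to0$. By the singular value decomposition, $s^\top Ay$ is a sum of independent products of two normals with vanishing weights. It is therefore asymptotically normal, which proves the first claim.

For the second claim, apply the first to deterministic endpoints, and use tightness of $(M-p\ell)/w$ and shift invariance. The second moment is $\mathbf E(1+\chi)^\nu$, which is bounded by Lemma E.2. ∎

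**Lemma E.4.** *Condition on $N$. Let $\mathcal J$ be a disjoint union of intervals of length at least $\ell$, on each of which $i_j-pj$ is constant. Let the half-width satisfy $1\le b=o(\ell)$. Suppose that at least $c|\mathcal J|$ rows $j\in\mathcal J$ are retained and have $|N(j)-i_j|\le b$. Then, with probability $1-o(1)$, the window vector satisfies*
$$\langle g,Y\rangle/\|g\|\ge(c/4)\sqrt{|\mathcal J|/b}.$$

*Proof.* The variable $\langle g,Y\rangle$ is a quadratic form in independent standard normals. Its mean is at least $c|\mathcal J|$ and its variance is at most $6b|\mathcal J|$.

On an interval $I$, write $g_I=Ay$, where $\|A\|_F^2\le3b|I|$ and $\|A\|\le Cb$. Then $\|g_I\|^2$ has mean at most $3b|I|$ and standard deviation at most $\sqrt2\|A\|\|A\|_F=o(b|I|)$. Summing over intervals and applying Chebyshev's inequality gives $\langle g,Y\rangle\ge c|\mathcal J|/2$ and $\|g\|^2\le4b|\mathcal J|$ with probability $1-o(1)$. ∎
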